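\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oe}{O^*(\varepsilon)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sing}{Sing}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Complete Decomposition of Symmetric Tensors Can Require
Exponential Precision Far from All Ill-Posed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric tensor of order 3 is \emph{diagonalisable} if it has the form
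$T=\sum_{i=1}^n u_i^{\otimes 3}$ for a basis $u_1,\ldots,u_n$ of $\C^n$.
Koiran and Saha compute this basis with a precision that is polylogarithmic in $n$
and in a condition number $\kappa(T)$. Many numerical problems obey a
\emph{condition number theorem}: an input can be badly conditioned only if it is
close to an ill-posed input. We ask whether this holds for complete decomposition,
where the ill-posed inputs are the limits of diagonalisable tensors that are not
diagonalisable. The answer is negative.
\begin{itemize}
\item There are diagonalisable tensors of norm 1, at distance $1/\mathrm{poly}(n)$
from every ill-posed tensor, with $\kappa(T)\geq 2^{2^{\Omega(n)}}$.
\item At this distance from the ill-posed tensors, every floating point algorithm needs
$2^{\Omega(n)}$ bits of precision, even to find a single $u_i$ with
\emph{relative} error $1/\mathrm{poly}(n)$.
\end{itemize}
The proof embeds a chain of repeated squarings in a diagonal tensor, in such a way that no
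perturbation of inverse polynomial size can break the chain. We also show that doubly
exponential growth is the worst possible, and that $\kappa(T)$ is polynomially related to the
inverse distance to a larger set, the singular cubics.

\medskip\noindent
\textbf{Keywords:} Tensor decomposition; condition number; distance to ill-posedness;
finite precision arithmetic.
\end{abstract}

\section{Introduction}

The precision needed to solve a numerical problem is governed by a condition number, and
the classical condition numbers have a geometric meaning. A matrix with a large inverse is
close to a singular matrix. A matrix with a very sensitive eigenvalue is close to a matrix
with a multiple eigenvalue \cite{Wil72}. Results of this kind are called condition number
theorems. They are known for many problems \cite{Dem87,BC13}, and they are the starting
point for much of the probabilistic analysis of numerical algorithms.

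In this paper we look for such a theorem for the complete decomposition of symmetric
tensors. Koiran and Saha \cite{KS22} gave a numerically stable algorithm for this problem,
with a condition number chosen for the needs of their analysis. They mention the inverse
distance to the ill-posed instances as another standard way of defining condition numbers,
but do not compare the two. Since their algorithm is a reduction to an eigenvalue problem,
one may expect Wilkinson's theorem to carry over. We show that it fails by a doubly
exponential margin, and that no other algorithm can avoid the resulting loss of precision.

\subsection{Symmetric tensor decomposition}

A symmetric tensor $T\in(\C^n)^{\otimes 3}$ is \emph{diagonalisable} if
$T=\sum_{i=1}^n u_i^{\otimes 3}$ with linearly independent $u_i\in\C^n$. We call the $u_i$
the \emph{components} of $T$. They are unique up to order and multiplication by cube roots
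of unity \cite{Har70}. We write $\|T\|$ for the Frobenius norm, and distances are measured
in this norm.

\begin{definition}[Condition number \cite{KS22}]
If $U$ is the matrix whose rows are the components of $T$, then
$\kappa(T)=\|U\|_F^2+\|U^{-1}\|_F^2$.
\end{definition}

\subsection{Ill-posed tensors}

Let $X_n$ be the closure of the set of diagonalisable tensors. This is the variety of
tensors of symmetric border rank at most $n$. It contains every sum of $n$ cubes.

\begin{definition}[Ill-posed tensor]
A tensor is ill-posed if it belongs to $X_n$ and is not diagonalisable. The set of
ill-posed tensors is denoted by $\Sigma_n$.
\end{definition}

We will see that $\Sigma_n$ is exactly the set of limit points at which $\kappa$ blows up.
It plays the role that the singular matrices play for matrix inversion. There is one
difference: $X_n$ has dimension $n^2$ and sits in a space of dimension about $n^3/6$.

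\subsection{Model of Computation}

Our lower bound on precision holds in the floating point model used in \cite{KS22}. We need
only one feature of that model. On a machine with $b$ bits of precision, each input entry
$x$ is stored as $(1+\Delta)x$, where an adversary chooses $\Delta\in\C$ with
$|\Delta|\leq 2^{-b}$. We put no restriction on the computation that follows.

\subsection{Results and Techniques}

In the statements below $c,C>0$ are absolute constants, and $q$ is a fixed positive integer
(it is chosen in Lemma~\ref{lem:N}).

\begin{theorem}[Main Theorem]\label{th:main}
Let $n$ be a large enough multiple of $q$ and let $0<\delta\leq 1/8$. There is a
diagonalisable tensor $T\in(\C^n)^{\otimes 3}$ with $\|T\|=1$ such that
\[
\dist(T,\Sigma_n)\geq \delta n^{-C}\qquad\text{and}\qquad \kappa(T)\geq \delta^{-2^{cn}}.
\]
More precisely, every $T'\in X_n$ with $\|T-T'\|\leq\delta n^{-C}$ is diagonalisable, and
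all its components have norm at least $\delta^{-2^{cn}}$.
\end{theorem}

One could suspect that this theorem only reflects the size of the output, and that the
difficulty disappears when errors are measured relative to that size. Our second result
rules this out. We say that $v$ approximates a component $u$ with relative error $\eps$ if
$\|v-\omega u\|\leq\eps\|u\|$ for some cube root of unity $\omega$.

\begin{theorem}\label{th:precision}
Let $n$ be a large enough multiple of $q$ and let $\tau=2^{-2^{cn}}$. There are
diagonalisable tensors $T=\sum_i u_i^{\otimes3}$ and $T'=\sum_i (u'_i)^{\otimes 3}$, both at
distance at least $n^{-C}$ from $\Sigma_n$, such that $\|T\|=1$ and, for all $i,j,l$,
\[
|T'_{ijl}-T_{ijl}|\leq\tau|T_{ijl}|\qquad\text{and}\qquad\|u'_i+u_i\|\leq\tau\|u_i\|.
\]
Suppose that on each of these two inputs a floating point algorithm returns, with
probability greater than $1/2$, one vector that approximates some component with relative
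error $n^{-C}$. Then it uses more than $2^{cn}$ bits of precision.
\end{theorem}

Thus $T$ and $T'$ agree to exponentially many bits, while their rank-one terms are almost
opposite. Theorem~\ref{th:main} has three further consequences.
\begin{itemize}
\item The condition number of \cite{BV18,BBV19} does not obey a condition number theorem on
$X_n$ either. It is the inverse of the least singular value of the derivative of the map that
adds up $n$ rank-one tensors. This derivative sends
$(u_1^{\otimes3},\ldots,u_n^{\otimes3})$ to $T$, so that condition number is at least
$\max_i\|u_i\|^3/\|T\|$.
\item Random perturbations of the \emph{components} make $\kappa$ polynomial \cite{KS24}.
In contrast, no perturbation of our \emph{tensor} of size $\delta n^{-C}$ within $X_n$ does so.
\item Diverging components are the usual symptom of a best low rank approximation that does
not exist \cite{dSL08}. We obtain a full-dimensional ball of inverse polynomial radius in
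which a best approximation by $n$ cubes always exists, and always has doubly exponential
components (Corollary~\ref{cor:approx}).
\end{itemize}

We complete the picture with the following upper bounds. Their proofs use only standard
tools. Viewing $T$ as a trilinear form, we call it \emph{singular} if $T(v,v,\cdot)=0$ for
some $v\neq0$. The singular tensors form the discriminant hypersurface $\Sing_n$.

\begin{theorem}\label{th:upper}
Let $n\geq2$. Then $\Sigma_n=X_n\cap\Sing_n$, and every diagonalisable $T$ of norm $1$
satisfies:
\begin{enumerate}
\item[(i)] $n^{-1/3}\dist(T,\Sing_n)^{-2/3}\leq\kappa(T)\leq 6n^{7/3}\dist(T,\Sing_n)^{-2}$;
\item[(ii)] $\log\kappa(T)\leq 2^{n^{O(1)}}\log\big(2/\dist(T,\Sigma_n)\big)$;
\item[(iii)] $\kappa(T)\leq C_n\dist(T,\Sigma_n)^{-n2^n3^{n^2}}$, where $C_n$ depends only
on $n$.
\end{enumerate}
\end{theorem}

When $q$ divides $n$, the largest condition number at distance $n^{-C}/8$ from $\Sigma_n$ is
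therefore $2^{2^{n^{\Theta(1)}}}$, and the best exponent in (iii) lies between
$2^{\Omega(n)}$ and $2^{O(n^2)}$. We leave this last gap open. We also leave open the case of
real components, and we have not tried to optimize $c$, $C$ or $q$.

\subsubsection{Related work and discussion}

The closest earlier work is due to Breiding and Vannieuwenhoven \cite{BV18}. They express
their condition number as an inverse distance in an auxiliary product of Grassmannians
(Theorem~1.3 of that paper); see also \cite{BV20} for a distance in the space of
decompositions. They prove that the condition number tends to infinity along a curve whose
limit has no decomposition (Theorem~1.4). Those distances are measured on the side of the
output, and the divergence result gives no rate. We measure distances between input tensors,
and we are concerned with the converse implication. We are not aware of an earlier
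superpolynomial separation between the two quantities. The instability result of
\cite{BBV19} is of another nature: it concerns one class of algorithms, on inputs that are
well conditioned.

In algebraic complexity, Lehmkuhl and Lickteig \cite{LL89} gave an exponential upper bound on
the order of approximation in border rank decompositions; see \cite{DL25} for an exposition.
Ganesh, Koiran and Oliveira \cite{GKO26} recently obtained polynomial bounds for some
families of tensors. That line of work asks how one fixed limit can be approached. Fast
growth of the components near a fixed limit would not by itself give Theorem~\ref{th:main},
since the approximants could be far closer to other points of $\Sigma_n$. Most of our work
goes into excluding all such points from a ball whose radius is uniform in $n$.

Several ingredients are classical. Repeated squaring is the usual source of doubly
exponential behaviour in polynomial systems, as in the extremal examples for the effective
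Nullstellensatz \cite{Kol88}. Recovering components from the rank-one matrices in the span of
the slices goes back to simultaneous diagonalisation \cite{Har70,LRA93}. The shape of our
tensor $K_\delta$, which is linear in a large block of variables, is borrowed from the wild
cubics of minimal border rank in \cite{BB15,HMV20}. The estimate~(\ref{eq:rho}) below is a
weak form of a known formula for the distance to the discriminant \cite{Raf14}.

\subsubsection{The Construction}

Let $\Phi$ be the diagonal tensor on an $n$-dimensional space. We proceed as follows.
\begin{enumerate}
\item[(i)] Split the space as $Y\oplus S\oplus Z$, so that $\Phi(Y,Y,Y\oplus S)=0$ and so that
$\Phi$ restricts on $Y\oplus S$ to a prescribed sparse tensor.
\item[(ii)] Take an odd integer $W=2^{\Omega(n)}$ and a parameter $0<d<1$. Rescale $Y$ by
$d^{-W}$ and $Z$ by $d^{2W}$. Rescale a basis $(a_j,b_j)_j$ of $S$ by $d^{(-2)^j}$ and
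$d^{W-(-2)^j}$ respectively.
\item[(iii)] Let $T_d$ be the resulting tensor. It is extremely close to a tensor $K_\delta$
in which only one entry, $\delta=d^6$, depends on $d$.
\end{enumerate}
Theorem~\ref{th:main} is proved with $T_d$, and Theorem~\ref{th:precision} with the pair
$T_d,T_{-d}$.

\subsubsection{Proof overview and organization of the paper}

Section~\ref{sec:prelim} fixes notation and proves Theorem~\ref{th:upper}. For the lower
bounds, we show that \emph{every} diagonalisable tensor near $K_\delta$ has components of
norm roughly $\delta^{-W/6}$. The lower estimate makes $\kappa$ large. The upper estimate
prevents sequences of such tensors from degenerating, and this keeps $\Sigma_n$ away.

\textbf{The doubling tensor.} In Section~\ref{sec:double} we define the sparse tensor of
step (i). Two of its slices force a change of basis on $S$ to be diagonal. Its other entries
force each diagonal coefficient to be nearly the inverse square of the previous one. Errors
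are amplified along this chain, but no faster than the logarithms of the coefficients. For
this reason an inverse polynomial perturbation is harmless.

\textbf{Embedding in a diagonal tensor.} In Section~\ref{sec:embed} we carry out step (i)
with only a constant factor increase in dimension. The space $Y$ is built from a set of
residues with very few zero-sum triples. The restrictions to $Y$ of the components of $\Phi$
form a set of $n$ points that is cut out by quadrics in a robust way.

\textbf{Analysis of nearby tensors.} In Section~\ref{sec:near} we use these quadrics to locate
the components of an arbitrary diagonalisable tensor near $K_\delta$, up to one common
scalar. This reduces the problem to the situation of Section~\ref{sec:double}, which
determines the modulus of the scalar. We conclude in Section~\ref{sec:finish}.

\section{Preliminaries: Notation and Upper Bounds}\label{sec:prelim}

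\subsection{Notation}

We view symmetric tensors as symmetric trilinear forms on a Hermitian space, and components
as linear forms. Norms and $\kappa$ do not depend on the choice of an orthonormal basis. For a
linear map $H$ we write $(T\circ H)(x,x',x'')=T(Hx,Hx',Hx'')$; this is the change of basis
$(H\otimes H\otimes H).T$ of \cite{KS22}. We call every bilinear form $T(v,\cdot,\cdot)$ a
\emph{slice} of $T$, so the slices form a vector space. The orthogonal projection onto a
subspace $E$ is $\Pi_E$.

From Section~\ref{sec:double} on, $n$ is large. We write $x\lesssim y$ if $x\leq n^{O(1)}y$,
and $\Oe$ for any object of norm $\lesssim\eps$. We say that $\eps$ is \emph{small} if
$0<\eps\leq n^{-C_0}$ for a large enough constant $C_0$. All these constants are absolute; in
particular they do not depend on $\delta$. With this notation there is no need to distinguish
between operator and Frobenius norms.

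\subsection{Distance to the singular tensors}

\begin{proof}[Proof of Theorem~\ref{th:upper}(i)]
Let $\rho=\min_{\|v\|=1}\|T(v,v,\cdot)\|$. Then
\begin{equation}\label{eq:rho}
\rho\leq\dist(T,\Sing_n)\leq\sqrt3\,\rho.
\end{equation}
The first inequality is immediate. For the second, take a minimizing $v$ as the first basis
vector and set to zero the entries $T_{11j}$ and their permutations.

Let $\sigma_1\geq\cdots\geq\sigma_n$ be the singular values of $U$. We have
$T(v,v,\cdot)=U^T(Uv)^2$, where the square is entrywise, and
$\|x\|^2/\sqrt n\leq\|x^2\|\leq\|x\|^2$ for all $x$. Hence
$\sigma_n^3/\sqrt n\leq\rho\leq\sigma_1\sigma_n^2$. The lower bound on $\kappa(T)$ follows
from $\kappa(T)\geq\sigma_n^{-2}$ and~(\ref{eq:rho}).

Taking a top singular vector for $v$ gives $\sigma_1^2\sigma_n\leq\sqrt n\|T\|=\sqrt n$.
Therefore $\sigma_1/\sigma_n\leq\sqrt n/\rho$ and $\sigma_n\leq n^{1/6}$. Also
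$1=\|T\|\leq\sqrt n\sigma_1^3$. It follows that $\sigma_1$ and $1/\sigma_n$ are both at most
$n^{1/6}\sigma_1/\sigma_n$, and
$\kappa(T)\leq n(\sigma_1^2+\sigma_n^{-2})\leq2n^{7/3}\rho^{-2}$. We conclude
by~(\ref{eq:rho}).
\end{proof}

This proof shows that diagonalisable tensors are nonsingular. Conversely, if diagonalisable
tensors converge to a nonsingular tensor, then $U$ and $U^{-1}$ stay bounded by (i), and the
limit is diagonalisable. This proves that $\Sigma_n=X_n\cap\Sing_n$, and that $\kappa$ blows
up exactly at $\Sigma_n$.

\begin{remark}
A polynomial bound in terms of $\dist(T,\Sigma_n)$ does hold when there is little
cancellation between the rank-one terms. If $v$ is a unit vector with $\|Uv\|=\sigma_n$, then
$T\circ(I-vv^*)$ is ill-posed, and its distance to $T$ is at most
$\sqrt3\|T(v,\cdot,\cdot)\|\leq\sqrt3\sigma_1^2\sigma_n$. Hence
$\kappa(T)\leq n\sigma_1^2+3n\sigma_1^4\dist(T,\Sigma_n)^{-2}$.
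\end{remark}

\subsection{Distance to the ill-posed tensors}

\begin{proof}[Proof of Theorem~\ref{th:upper}(ii)]
We use quantifier elimination over the reals in the following form
\cite[Theorem~14.16]{BPR06}. Consider a formula with one free variable and $O(1)$ blocks of at
most $N$ quantified variables, whose polynomials have degree $O(1)$ and integer coefficients
of at most $b$ bits. It is equivalent to a quantifier-free formula whose polynomials have
integer coefficients of at most $b\,2^{N^{O(1)}}$ bits.

For an integer $m\geq1$, consider the tensors $T\in X_n$ of norm 1 with
$\dist(T,\Sigma_n)\geq2^{-m}$. They form a compact set disjoint from $\Sing_n$, so by (i) the
set of their condition numbers is bounded. Being diagonalisable is an existential property,
and membership in the closure $X_n$ is a $\forall\exists$ property. So this set of condition
numbers is defined by a formula as above with $N=O(n^3)$ and $b=O(m)$. If the set is nonempty,
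its supremum is a root of a nonzero polynomial of the quantifier-free formula. By Cauchy's
bound, the logarithm of the supremum is at most $m\,2^{n^{O(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(iii)]
By \cite{CKT99}, if two pure-dimensional algebraic sets $X,X'\subseteq\C^N$ intersect, there
is $c'>0$ such that for all $z\in\C^N$,
\[
\dist(z,X)+\dist(z,X')\geq c'\left(\frac{\dist(z,X\cap X')}{1+\|z\|^2}\right)^{\deg X\cdot\deg X'}.
\]
The variety $X_n$ is the closure of the image of a cubic map on $\C^{n^2}$. It is therefore
irreducible, of degree at most $3^{n^2}$ by B\'ezout's inequality. The discriminant has degree
$n2^{n-1}$. We apply the inequality to $X_n$ and $\Sing_n$ at $z=T$, and combine it with (i).
\end{proof}

\section{The doubling tensor}\label{sec:double}

Let $k$ be odd with $3\leq k\leq n$, and let $W=2^{k+1}+1$. Let $V$ be a space with
orthonormal basis $y,y',a_0,\ldots,a_k,b_0,\ldots,b_k$. We set $Y_0=\mathrm{span}(y,y')$,
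$S_j=\mathrm{span}(a_j,b_j)$ and $S=\bigoplus_j S_j$. It is convenient to use $a_{k+1}$ as a
second name for $b_0$.

\begin{definition}[Doubling tensor]\label{def:double}
For $\alpha,\beta\in[0,1]$, the symmetric tensor $R_{\alpha,\beta}$ on $V$ has the entries
\begin{gather*}
R_{\alpha,\beta}(y,a_j,b_j)=1,\qquad R_{\alpha,\beta}(y',a_j,b_j)=j,\qquad
R_{\alpha,\beta}(a_j,a_j,a_{j+1})=1,\\
R_{\alpha,\beta}(a_0,a_0,a_2)=\alpha,\qquad R_{\alpha,\beta}(y',b_j,b_j)=\beta
\end{gather*}
for $0\leq j\leq k$. All entries that are not permutations of these are zero.
\end{definition}

The main result of this section says that a change of basis from $R_{1,1}$ to $R_{\delta,0}$
has an essentially forced size, even when both tensors are perturbed.

\begin{theorem}\label{th:double}
Let $\delta\in[0,1]$ and let $\eps$ be small. Let $E=R_{1,1}+\Oe$ and $E'=R_{\delta,0}+\Oe$ be
symmetric tensors on $V$. Suppose that $E'=E\circ(\lambda I_{Y_0}\oplus M)$, where
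$\lambda\in\C\setminus\{0\}$ and $M\in\mathrm{GL}(S)$. Then
\[
|\lambda|^{-6/W}=\delta+\Oe.
\]
\end{theorem}

We first normalize two slices. For a tensor $F$ on $V$, let $Q_F$ and $Q'_F$ be the matrices
of $F(y,\cdot,\cdot)$ and $F(y',\cdot,\cdot)$ on $S\times S$. For $F=R_{\alpha,\beta}$, the
matrix $Q_F$ is the block diagonal matrix $J$ with blocks
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:pencil}
Let $F=R_{\alpha,\beta}+\Oe$ be symmetric, with $\eps$ small. After a change of basis
$I+\Oe$ on $S$, we have $Q_F=J$, and $Q_F^{-1}Q'_F$ preserves each $S_j$ and has its
eigenvalues on $S_j$ in the disc $|z-j|<1/2$.
\end{lemma}

\begin{proof}
For the unperturbed tensor, $Q_F^{-1}Q'_F$ acts on $S_j$ as $jI$ plus a nilpotent map of norm
at most 1. Its resolvent has operator norm at most 6 on each circle $|z-j|=1/2$. So for the
perturbed tensor, the spectral projections defined by these circles are
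$\Pi_j=\Pi_{S_j}+\Oe$. The map $G=\sum_j\Pi_j\Pi_{S_j}=I+\Oe$ sends $S_j$ onto the range of
$\Pi_j$.

The operator $Q_F^{-1}Q'_F$ is self-adjoint for the bilinear form $Q_F$, so these ranges are
mutually orthogonal for $Q_F$. Hence $G^TQ_FG=J(I+B)$, where $B=\Oe$ is block diagonal and
$B^TJ=JB$. We take the change of basis $G(I+B)^{-1/2}$, with the square root given by its power
series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:double}]
Apply Lemma~\ref{lem:pencil} to $E$ and to $E'$. This modifies $M$, but preserves $\lambda$ and
the hypotheses.

\textbf{Step 1: $M$ is monomial.} We now have $J=\lambda M^TJM$ and
$Q'_{E'}=\lambda M^TQ'_EM$. Hence $J^{-1}Q'_{E'}=M^{-1}(J^{-1}Q'_E)M$. The discs in
Lemma~\ref{lem:pencil} are disjoint, so $M$ preserves each $S_j$. It also permutes the two
isotropic lines $\C a_j$ and $\C b_j$ of $J$ in $S_j$. We can therefore write
\begin{equation}\label{eq:munu}
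\{Ma_j,Mb_j\}=\{\mu_ja_j,\nu_jb_j\},\qquad\lambda\mu_j\nu_j=1.
\end{equation}

\textbf{Step 2: $M$ is diagonal.} We have $E(y',b_j,b_j)=1+\Oe$, whereas $E'(y',a_j,a_j)$ and
$E'(y',b_j,b_j)$ are both $\Oe$. Whether or not $M$ swaps the two lines, this gives
\begin{equation}\label{eq:ratio}
|\nu_j/\mu_j|=|\lambda\nu_j^2|\lesssim\eps.
\end{equation}
All entries of $E$ and $E'$ on $S$ have modulus at most 2. Let $0\leq j<k$. The number
$\mu_j^2\mu_{j+1}E(a_j,a_j,a_{j+1})$ is one of these entries of $E'$, so
$|\mu_j^2\mu_{j+1}|\leq4$. On the other hand,
\[
1/2\leq|E'(a_j,a_j,a_{j+1})|\leq2\|Ma_j\|^2\|Ma_{j+1}\|.
\]
If $M$ swapped the two lines in $S_j$ or in $S_{j+1}$, the right-hand side would be $\Oe$
by~(\ref{eq:ratio}). So $Ma_j=\mu_ja_j$ and $Mb_j=\nu_jb_j$ for all $0\leq j\leq k$.

\textbf{Step 3: the chain.} Put $\mu_{k+1}=\nu_0$ and $m_j=\log|\mu_j|$. Comparing entries of
$E$ and $E'$ gives
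\[
\mu_j^2\mu_{j+1}=1+\Oe\quad(0\leq j\leq k),\qquad\mu_0^2\mu_2=\delta+\Oe.
\]
Thus $m_{j+1}=-2m_j+\theta_j$ with $\max_j|\theta_j|\lesssim\eps$. Solving this recurrence,
\[
m_j=(-2)^j\Big(m_0+\sum_{i<j}\frac{\theta_i}{(-2)^{i+1}}\Big)=(-2)^j\big(m_0+\Oe\big).
\]
The case $j=2$ gives $|\mu_0|^6=\delta+\Oe$. Since $k$ is odd, the case $j=k+1$
and~(\ref{eq:munu}) give $\log|\lambda|=-m_0-m_{k+1}=-W(m_0+\Oe)$. Therefore
$|\lambda|^{-6/W}=|\mu_0|^6(1+\Oe)=\delta+\Oe$.
\end{proof}

\section{Embedding the doubling tensor in a diagonal tensor}\label{sec:embed}

In this section we realize $R_{1,1}$ as a restriction of the diagonal tensor in dimension
$n=O(k)$, and we enlarge $Y_0$ to a space $Y$ with the rigidity properties listed in
Theorem~\ref{th:embed}.

\subsection{Construction of the subspaces}

Let $P=\{0,4,-4,16,-12,-20\}$. Allowing repetitions, the triples of elements of $P$ with sum
zero are
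\begin{equation}\label{eq:triples}
(0,0,0),\qquad(0,4,-4),\qquad(-4,16,-12),\qquad(4,16,-20).
\end{equation}
The following lemma is proved in Appendix~\ref{app:N}.

\begin{lemma}\label{lem:N}
There are a power of two $q\geq2^{10}$ and a set $N$ of odd residues modulo $q$ such that:
\begin{enumerate}
\item[(N1)] an odd residue $i$ lies outside $N$ if and only if $i+i'+p=0$ for some $i'\in N$
and $p\in P$;
\item[(N2)] if $s_0,s_1,s_2$ are even residues and none of $s_0,s_0+s_1,s_0+s_2$ is in $-P$,
then there is $m$ such that $m$, $m+s_1$, $m+s_2$ and $s_0-m$ are all in $N$.
\end{enumerate}
\end{lemma}

We fix $q$ and $N$ once and for all. By (N1) and (N2), the sumset $N+N$ consists exactly of
the even residues outside $-P$. In particular $|N|>12$. For any even $s_1,s_2$ there is an
$s_0$ to which (N2) applies, so $N$ contains a translate of $\{0,s_1,s_2\}$.

Let $n=qr$. We take for $k$ the largest odd integer below $r/C_1$, where $C_1$ is a large
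enough constant. Thus $W=2^{\Omega(n)}$.

\begin{lemma}\label{lem:waring}
There are linear forms $\ell_1,\ldots,\ell_r$ on $V$ such that
$R_{1,1}=q\sum_j\ell_j^{\otimes3}$, each form occurs at least twice in the list, and
\[
\|\ell_j\|\lesssim1,\qquad|\ell_j(y)|\gtrsim1,\qquad
\max_j|\ell_j(v)|\gtrsim\|v\|\quad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
The cubic polynomial of $R_{1,1}/q$ has $O(k)$ monomials, with coefficients $O(k)$. Each is a
sum of four cubes, because $24x_1x_2x_3$ is the sum of the four cubes
$(\pm x_1\pm x_2\pm x_3)^3$ with an even number of minus signs. Add $x^3+(-x)^3$ for each
coordinate form $x$. Let $y^*$ be the coordinate form dual to $y$, and rewrite every cube
obtained so far as
\[
\ell^3=\frac14\sum_{\omega^4=1}\big(\ell+\omega(1+|\ell(y)|)y^*\big)^3.
\]
The forms in parentheses have modulus at least 1 at $y$, and each coordinate form is an
average of four of them. We have $O(k)\leq r/2$ cubes. Split each into two or more equal cubes
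so that there are exactly $r$ in total.
\end{proof}

We identify $V$ with a subspace of $\C^r$ through $v\mapsto(\ell_j(v))_j$. In $\C^r$ we write
$\ee_j$ for the standard basis vectors, $\one$ for their sum, and $\perp$ for orthogonality
under the bilinear form $\sum_jv_jv'_j$.

Let $\Gamma=\{\zeta\in\C:\zeta^q=1\}\times[r]$. Let $\A$ be the $n$-dimensional algebra of
functions on $\Gamma$, with the diagonal tensor
\[
\Phi(x,x',x'')=\sum_{\gamma\in\Gamma}x(\gamma)x'(\gamma)x''(\gamma).
\]
For $i\in\Z/q\Z$ and $v\in\C^r$, let $t^iv$ be the function $(\zeta,j)\mapsto\zeta^iv_j$. Then
$\A=\bigoplus_it^i\C^r$, and
\begin{equation}\label{eq:graded}
\Phi(t^iv,t^{i'}v',t^{i''}v'')=
\begin{cases}q\sum_jv_jv'_jv''_j&\text{if }i+i'+i''=0,\\0&\text{otherwise.}\end{cases}
\end{equation}
We regard $V=Y_0\oplus S$ as a subspace of $t^0\C^r$. For $i\neq0$ we define
$Y_i\subseteq\C^r$ by the table
\[
\begin{array}{c|cccccc}
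i&\text{in }N&4,\ 16&-4&-12&-20&\text{otherwise}\\\hline
Y_i&\C^r&\C\one&V^\perp&V&\one^\perp&0
\end{array}
\]
and we set $Y'=\bigoplus_{i\neq0}t^iY_i$ and $Y=Y_0\oplus Y'$. Let $Z$ be the complement of
$V\oplus Y'$ that is orthogonal to it for the standard Hermitian product. Thus
$\A=Y\oplus S\oplus Z$.

We give $\A$ the Hermitian product that is standard on $Y'\oplus Z$, is the product of
Section~\ref{sec:double} on $V$, and makes these two spaces orthogonal. By
Lemma~\ref{lem:waring} the resulting norm is within a factor $n^{O(1)}$ of the standard one, so
either can be used in our estimates. Finally, let $g_\gamma$ be the linear form on $\A$ that is
evaluation at $\gamma$ on $Y$, and is zero on $S\oplus Z$. Clearly $\|g_\gamma\|\lesssim1$,
and evaluating at $t^4\one$ shows that $\|g_\gamma|_{Y'}\|\gtrsim1$.

\begin{theorem}\label{th:embed}
The following properties hold.
\begin{enumerate}
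\item[(a)] On $Y\oplus S$ we have $\Phi=R_{1,1}\circ\Pi_V$. In particular
$\Phi(Y,Y,Y\oplus S)=0$.
\item[(b)] For $z\in Z$, the restriction of $\Phi(z,\cdot,\cdot)$ to $Y\times Y$ has norm
$\gtrsim\|z\|$.
\item[(c)] If $\gamma\neq\gamma'$, then
$\|\alpha g_\gamma+\alpha'g_{\gamma'}\|\gtrsim|\alpha|+|\alpha'|$ for all
$\alpha,\alpha'\in\C$.
\item[(d)] For $x\in\A$, the distance from $x$ to the constant functions is
$\lesssim\|\sum_\gamma x(\gamma)g_\gamma^{\otimes3}\|$.
\item[(e)] Let $\eps$ be small and let $\eta$ be a linear form of norm $1$ on $Y$. If
$\eta\otimes\eta=\Phi(x,\cdot,\cdot)+\Oe$ on $Y\times Y$ for some $x\in\A$, then
$\eta=\alpha g_\gamma+\Oe$ for some $\alpha\in\C$ and $\gamma\in\Gamma$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the linear properties (a)--(d)}

We will use the following observation.
\begin{equation}\label{eq:support}
\text{For $i\in N\cup P$ and $j\in[r]$, some $v\in Y_i$ has $v_j=1$ and $\|v\|\lesssim1$.}
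\end{equation}
For $Y_0$ and $V$, take a multiple of $y$. For $V^\perp$ and $\one^\perp$, take
$\ee_j-\ee_{j'}$, where $j'\neq j$ and $\ell_{j'}=\ell_j$. The other cases are clear.

\textbf{Property (a).} A zero-sum triple in $N\cup P$ has either two odd entries or none. The
first case is excluded by (N1), so only the triples~(\ref{eq:triples}) contribute
to~(\ref{eq:graded}). In each of the last three, one space is $\C\one$ and the other two are
orthogonal to each other. The triple $(0,0,0)$ gives $R_{1,1}$, which has no nonzero entry with
two arguments in $Y_0$.

\textbf{Property (b).} Write $z=\sum_it^iz_i$, and let $\theta$ be the norm of the restricted
slice. By~(\ref{eq:graded}), if $i'+i''=-i$ then
\begin{equation}\label{eq:test}
\Big|\sum_j(z_i)_jv'_jv''_j\Big|\lesssim\theta\|v'\|\|v''\|\qquad(v'\in Y_{i'},\ v''\in Y_{i''}).
\end{equation}
Suppose that $i\notin N\cup P$. Then we can take $i'\in N$ and $i''\in N\cup P$: for odd $i$
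by (N1), and for even $i$ by the description of $N+N$. With $v'=\ee_j$ and
(\ref{eq:support}), this gives $\|z_i\|\lesssim\theta$. For $i\in P$ we use $v'=\one$ and the
following pairs.
\[
\begin{array}{c|cccccc}
i&0&-12&-4&4&16&-20\\\hline
(i',i'')&(4,-4)&(16,-4)&(16,-12)&(16,-20)&(4,-20)&(4,16)\\
Y_{i''}^\perp&V&V&V^\perp&\C\one&\C\one&\one^\perp
\end{array}
\]
By~(\ref{eq:test}), $z_i$ is within $O^*(\theta)$ of $Y_{i''}^\perp$. This space is $V$ for
$i=0$ and $Y_i$ in the other five cases. For $i\in N$ we have $z_i\in Y_i$ trivially. Hence
$\|z\|=\dist(z,Y\oplus S)\lesssim\theta$.

\textbf{Property (c).} Let $\gamma=(\zeta,j)$ and $\gamma'=(\zeta',j')$, and choose $m$ with
$m,m+2\in N$. If $j\neq j'$, evaluate at $t^m\ee_j$ and $t^m\ee_{j'}$. If $j=j'$, evaluate at
$t^m\ee_j$, $t^{m+2}\ee_j$ and $t^4\one$. As $m$ is odd, the $q$ vectors
$(\zeta^m,\zeta^{m+2},\zeta^4)$ are pairwise non-proportional, and they do not depend on $n$.

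\textbf{Property (d).} Write $x=\sum_it^ix_i$ and let
$\theta=\|\sum_\gamma x(\gamma)g_\gamma^{\otimes3}\|$. For $i\neq0$ there is $p\in N\cup P$ of
the same parity as $i$ with $i+p\notin P$. For odd $i$ this holds because $|N|>|P|$. For even
$i$ it holds because $P+i=P$ would imply $q/2\in P$. Then $-i=m+m'+p$ with $m,m'\in N$.
Evaluate the tensor at $(t^m\ee_j,t^{m'}\ee_j,t^pv)$, with $v\in Y_p$ given
by~(\ref{eq:support}). This shows that $\|x_i\|\lesssim\theta$. Evaluating at
$(t^4\one,t^{16}\one,t^{-20}v)$ for $v\in\one^\perp$ shows that $x_0$ is within $O^*(\theta)$
of $\C\one$. \qed

\subsection{Proof of the quadratic property (e)}

The value $\Phi(x,x',x'')$ is a linear function of the product $x'x''$. So if a linear
relation between products of two elements of $Y$ holds in $\A$, and its terms have total size
$\lesssim1$, then the corresponding values of $\eta$ satisfy it up to $\Oe$. For $m\in N$ and
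$j\in[r]$ let $\eta_{m,j}=\eta(t^m\ee_j)$. Choose $(m_0,j_0)$ at which $|\eta_{m,j}|$ attains
its maximum $\rho$.

\textbf{Step 1: $\rho\gtrsim1$.} For $p\in P\setminus\{0\}$ we have $2p\notin-P$
by~(\ref{eq:triples}), so $2p=m+m'$ with $m,m'\in N$. For a unit vector $v\in Y_p$, the relation
\begin{equation}\label{eq:square}
(t^pv)^2=\sum_jv_j^2\,(t^m\ee_j)(t^{m'}\ee_j)
\end{equation}
gives $|\eta(t^pv)|^2\lesssim\rho^2+\eps$. For a unit vector $v\in Y_0$ we have $v^2\in V^\perp$
by (a), and the relation $v^2=(t^4\one)(t^{-4}v^2)$ gives the same bound on $|\eta(v)|^2$. Hence
$1=\|\eta\|^2\lesssim\rho^2+\eps$.

\textbf{Step 2: the odd coordinates.} For $j\neq j_0$ we have
$(t^{m_0}\ee_{j_0})(t^m\ee_j)=0$, so $\eta_{m,j}=\Oe$. The numbers
$\xi_m=\eta_{m,j_0}/\eta_{m_0,j_0}$ satisfy $|\xi_m|\leq1$, $\xi_{m_0}=1$ and
\begin{equation}\label{eq:binomial}
\xi_m\xi_{m'}=\xi_h\xi_{h'}+\Oe\qquad\text{whenever }m+m'=h+h'.
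\end{equation}
We claim that $|\xi_i|=1+\Oe$ for all $i\in N$. Suppose that this holds for $h\in N$ and that
$3h-i\notin-P$. As $2h\equiv2\pmod4$, we can apply (N2) with $(s_0,s_1,s_2)=(2h,h-i,0)$. We
obtain $m$ such that $m$, $m+h-i$ and $2h-m$ are in $N$. By~(\ref{eq:binomial}),
\[
\xi_m\xi_{2h-m}=\xi_h^2+\Oe,\qquad\xi_i\xi_{m+h-i}=\xi_h\xi_m+\Oe.
\]
The first relation proves the claim for $m$, and the second then proves it for $i$. Taking
$h=m_0$ settles all but at most six elements of $N$. For each remaining $i$, at most six values
of $h$ satisfy $3h-i\in-P$. Since $|N|>12$, a second application settles $i$.

For an even residue $s$, set $\chi(s)=\xi_{m+s}/\xi_m$ for some $m$ with $m,m+s\in N$.
By~(\ref{eq:binomial}), the choice of $m$ affects $\chi(s)$ only by $\Oe$. As $N$ contains a
translate of $\{0,s,s+2\}$, we have $\chi(s+2)=\chi(s)\chi(2)+\Oe$. Recall that $q$ is a
constant. It follows that $\chi(2)^{q/2}=1+\Oe$, so $\chi(2)=\zeta^2+\Oe$ for a $q$-th root of
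unity $\zeta$. Therefore
\[
\eta_{m,j_0}=\alpha\zeta^m+\Oe\quad(m\in N),\qquad\text{where }|\alpha|=\rho\gtrsim1.
\]

\textbf{Step 3: the even coordinates.} Relation~(\ref{eq:square}) with $p=4$ and $v=\one$
gives $\eta(t^4\one)=\pm\alpha\zeta^4+\Oe$. Replacing $(\alpha,\zeta)$ by $(-\alpha,-\zeta)$ does
not affect Step~2, so we may assume that the sign is $+$. Let $p\in P$ and let $v\in Y_p$ be a
unit vector. Choose $m,m'\in N$ with $p+m=4+m'$. The relation
\[
(t^pv)(t^m\ee_{j_0})=v_{j_0}(t^4\one)(t^{m'}\ee_{j_0})
\]
gives $\eta(t^pv)=\alpha\zeta^pv_{j_0}+\Oe$. Thus $\eta=\alpha g_{(\zeta,j_0)}+\Oe$. \qed

\section{Diagonalisable tensors in a neighbourhood of $K_\delta$}\label{sec:near}

\begin{definition}
For $\delta\in[0,1]$, let $K_\delta$ be the symmetric tensor on $\A$ that equals
$R_{\delta,0}\circ\Pi_V$ on $(Y\oplus S)^3$, equals $\Phi$ on $Z\times Y\times Y$, and vanishes
on $Z\times(S\oplus Z)\times\A$.
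\end{definition}

Note that $1\leq\|K_\delta\|\lesssim1$. This section is devoted to the next theorem.

\begin{theorem}\label{th:near}
Let $\delta\in[0,1]$, let $\eps$ be small, and let $T$ be a diagonalisable tensor with
$\|T-K_\delta\|\leq\eps$. There is $\lambda\neq0$ such that
$T=\sum_{\gamma\in\Gamma}u_\gamma^{\otimes3}$, where
\[
u_\gamma=\lambda\big(g_\gamma+\Oe\big)\qquad\text{and}\qquad|\lambda|^{-6/W}=\delta+\Oe.
\]
\end{theorem}

\subsection{Slices of rank one}

\begin{lemma}\label{lem:slices}
\begin{enumerate}
\item[(i)] $\|K_\delta(v,\cdot,\cdot)\|\gtrsim\|v\|$ for all $v\in\A$.
\item[(ii)] Let $\eps$ be small and let $\eta$ be a linear form of norm $1$ on $\A$. If
$\eta\otimes\eta=K_\delta(v,\cdot,\cdot)+\Oe$ for some $v$, then $\eta$ is within $\Oe$ of one of
the lines $\C g_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_Y+v_S+v_Z$. The slice $K_\delta(v,\cdot,\cdot)$ has the following blocks.
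\begin{itemize}
\item The $Y\times Y$ block is $\Phi(v_Z,\cdot,\cdot)$. Its norm is $\gtrsim\|v_Z\|$ by
Theorem~\ref{th:embed}(b).
\item The $Y\times S$ block vanishes on $Y'\times S$, and its row $y$ is $Jv_S$, of norm
$\|v_S\|$.
\item The $S\times S$ block has norm $\lesssim\|v_Y\|+\|v_S\|$. The $S\times Z$ and $Z\times Z$
blocks are zero.
\item The $Y\times Z$ block is $\Phi(v_Y,\cdot,\cdot)$. Its \emph{second} singular value is
$\gtrsim\|v_Y\|$.
\end{itemize}
Only the last statement needs an argument. By Theorem~\ref{th:embed}(a),
$\sum_\gamma v_Y(\gamma)g_\gamma^{\otimes2}=0$. So the largest of the numbers $|v_Y(\gamma)|$ is
$\lesssim$ the second largest, and both are $\gtrsim\|v_Y\|$. By (a) again, the $Y\times Z$ block
has the same nonzero singular values as the form $\Phi(v_Y,\cdot,\cdot)$ on $Y\times\A$. In the
standard basis of $\A$, this form has the columns $v_Y(\gamma)g_\gamma$. We apply
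Theorem~\ref{th:embed}(c) to the two columns with the largest $|v_Y(\gamma)|$.

Part (i) follows from this list. For (ii), write $\eta=\eta_Y+\eta_S+\eta_Z$. The $Y\times Z$
block of $\eta\otimes\eta$ has rank at most 1, so $v_Y=\Oe$. The $Z\times Z$ block gives
$\|\eta_Z\|^2\lesssim\eps$. The $S\times S$ and $Y\times S$ blocks give
$\|\eta_S\|^2\lesssim\|v_S\|+\eps\lesssim\|\eta_Y\|+\eps$. Since $\|\eta\|=1$, we conclude that
$\|\eta_Y\|\gtrsim1$.

As $v_Y=\Oe$, the $Y\times Z$ block now gives $\eta_Z=\Oe$. The $Y\times Y$ block and
Theorem~\ref{th:embed}(e) give $\eta_Y=\alpha g_\gamma+\Oe$, with $|\alpha|\gtrsim1$. In
particular $\|\eta|_{Y'}\|\gtrsim1$, and the $Y'\times S$ block gives $\eta_S=\Oe$.
\end{proof}

\subsection{Locating the components}

\begin{lemma}\label{lem:locate}
Under the hypotheses of Theorem~\ref{th:near}, there is $\lambda\neq0$ such that
$T=\sum_\gamma u_\gamma^{\otimes3}$ with $u_\gamma=\lambda(g_\gamma+\Oe)$.
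\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slices}(i) we have $\|T(v,\cdot,\cdot)\|\gtrsim\|v\|$. So every slice of $T$ of
norm $O(1)$ is within $\Oe$ of a slice of $K_\delta$. Let $\eta_1,\ldots,\eta_n$ be the
components of $T$, rescaled to norm~1. They are linearly independent, so each
$\eta_i\otimes\eta_i$ is a slice of $T$. By Lemma~\ref{lem:slices}(ii), each $\eta_i$ is within
$\Oe$ of some line $\C g_\gamma$.

Suppose that $\eta_1$ and $\eta_2$ are near the same line $\C g_\gamma$. Then $\eta_2$ is
proportional to $\eta_1+\theta h$, where $h$ has norm 1 and is orthogonal to $\eta_1$, and
$0<\theta\lesssim\eps$. Consequently $B=\eta_1\otimes h+h\otimes\eta_1+\theta h\otimes h$ is a
slice of $T$. The form $\eta=\eta_1+\sqrt\eps\,h$ satisfies
\[
\eta\otimes\eta=\eta_1\otimes\eta_1+\sqrt\eps\,B+O(\eps).
\]
By Lemma~\ref{lem:slices}(ii), $\eta$ is within $\Oe$ of some line $\C g_{\gamma'}$. It is also
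within $O^*(\sqrt\eps)$ of $\C g_\gamma$, so $\gamma'=\gamma$ by Theorem~\ref{th:embed}(c). Then
$\eta$ is within $\Oe$ of $\C\eta_1$. But its distance to that line is $\sqrt\eps$, a
contradiction for small $\eps$.

There are $n$ components and $n$ lines, so we may index the components by $\Gamma$ and write
$u_\gamma=\lambda_\gamma(g_\gamma+\Oe)$. Let $\Lambda=\max_\gamma|\lambda_\gamma|$. We have
$\Lambda\gtrsim1$ because $\|T\|\geq1/2$. Since $K_\delta$ vanishes on $Y^3$,
\[
\Big\|\sum_\gamma\lambda_\gamma^3g_\gamma^{\otimes3}\Big\|\lesssim\eps\Lambda^3.
\]
By Theorem~\ref{th:embed}(d), all the $\lambda_\gamma^3$ are within $O^*(\eps\Lambda^3)$ of one
number, which we write as $\lambda^3$. Then $|\lambda|^3\geq\Lambda^3/2$. After multiplying the
components by suitable cube roots of unity, we have $\lambda_\gamma=\lambda(1+\Oe)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:near}}

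It remains to estimate $|\lambda|$. Define $U\in\mathrm{GL}(\A)$ by
$(Ux)(\gamma)=u_\gamma(x)$. Then $T=\Phi\circ U$, and $\lambda^{-1}U=\Pi_Y+\Oe$ by
Lemma~\ref{lem:locate}. Starting from $F=\Phi$, we will modify the triple $(T,F,U)$ while
maintaining
\begin{equation}\label{eq:invariant}
T=F\circ U,\qquad T=K_\delta+\Oe,\qquad F=\Phi+\Oe.
\end{equation}
If $G$ and $H$ are of the form $I+\Oe$, then replacing $(T,F,U)$ by
$(T\circ H,F\circ G,G^{-1}UH)$ preserves~(\ref{eq:invariant}). We do this three times.

\textbf{Step 1.} Take $H=I$, and let $G$ be $\lambda^{-1}U$ on $Y$ and the identity on
$S\oplus Z$. Afterwards $U$ acts on $Y$ as $\lambda I$, and we still have
$\lambda^{-1}U=\Pi_Y+\Oe$.

\textbf{Step 2.} Take $G=I$ and $H=I-\lambda^{-1}\Pi_YU(I-\Pi_Y)$. Afterwards $U$ still acts on
$Y$ as $\lambda I$, and it preserves $S\oplus Z$.

\textbf{Step 3.} By Theorem~\ref{th:embed}(b), the map
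$z\mapsto\Phi(z,\cdot,\cdot)|_{Y\times Y}$ on $Z$ has a left inverse $L$ of norm $\lesssim1$. For a
tensor $\Psi$ on $\A$, define
\[
L_\Psi:S\oplus Z\to Z,\qquad L_\Psi(x)=L\big(\Psi(x,\cdot,\cdot)|_{Y\times Y}\big).
\]
We have $L_\Phi=L_{K_\delta}=\Pi_Z$, so $L_T$ and $L_F$ are both $\Pi_Z+\Oe$. Their kernels are
therefore graphs of linear maps $S\to Z$ of norm $\lesssim\eps$. Moreover $L_T=\lambda^2L_FU$ on
$S\oplus Z$, so $U$ maps $\ker L_T$ onto $\ker L_F$. Let $H$ and $G$ be the identity on
$Y\oplus Z$, and let them send each $s\in S$ to the point above $s$ in $\ker L_T$ and in
$\ker L_F$ respectively. Afterwards $U$ acts on $Y$ as $\lambda I$ and preserves $S$.

We now restrict~(\ref{eq:invariant}) to $V=Y_0\oplus S$. The tensors $E=F|_V$ and $E'=T|_V$
satisfy the hypotheses of Theorem~\ref{th:double}, with $M=U|_S$. Hence
$|\lambda|^{-6/W}=\delta+\Oe$. \qed

\section{Finishing the proofs of Theorems~\ref{th:main} and~\ref{th:precision}}
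\label{sec:finish}

We must still exhibit diagonalisable tensors near $K_\delta$. We assign the weights
\[
w(Y)=-W,\qquad w(a_j)=(-2)^j,\qquad w(b_j)=W-(-2)^j,\qquad w(Z)=2W,
\]
where $0\leq j\leq k$. Note that $w(b_0)=(-2)^{k+1}$, in agreement with the convention
$a_{k+1}=b_0$. For a real number $d\neq0$, let $D_d$ multiply the vectors of weight $w$ by $d^w$.
The tensor $T_d=\Phi\circ D_d$ is diagonalisable.

\begin{lemma}\label{lem:curve}
If $0<|d|\leq1$, then $T_d=K_{d^6}+O^*(|d|^{W/2})$, and the components of $T_d$ are of the form
$d^{-W}\big(g_\gamma+O^*(|d|^{W/2})\big)$.
\end{lemma}

\begin{proof}
The map $D_d$ multiplies an entry of $\Phi$ by $d^w$, where $w$ is the total weight of its
three arguments. By Theorem~\ref{th:embed}(a), the nonzero entries on $Y\oplus S$ are those of
Definition~\ref{def:double}. The entries on the first line of that definition have weight 0, and
$(a_0,a_0,a_2)$ has weight 6. The entry $(y',b_j,b_j)$ has weight $W-2(-2)^j\geq W-2^k>W/2$.

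All weights on $S$ exceed $-W/2$. So an entry with an argument in $Z$ has weight 0 if the other
two arguments are in $Y$, and weight more than $W/2$ otherwise. This proves the first claim. The
components are the forms $x\mapsto(D_dx)(\gamma)$, and the second claim follows from the same
bound on the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $d=\delta^{1/6}$ and $\eps=\delta n^{-C_2}$, where $C_2$ is a large enough constant. Let
$\mathcal B$ be the open ball of radius $\eps$ around $K_\delta$. Since $W=2^{\Omega(n)}$ and
$\delta\leq1/8$, Lemma~\ref{lem:curve} gives, for large $n$,
\begin{equation}\label{eq:close}
\|T_{\pm d}-K_\delta\|\leq n^{O(1)}\delta^{W/12}<\eps/2.
\end{equation}
By Theorem~\ref{th:near}, every diagonalisable tensor in $\mathcal B$ has
$\delta/2\leq|\lambda|^{-6/W}\leq2\delta\leq\delta^{2/3}$. Its components therefore satisfy
\begin{equation}\label{eq:twosided}
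\delta^{-W/9}\lesssim\|u_\gamma\|\lesssim(2/\delta)^{W/6}.
\end{equation}

Now let $T'\in X_n\cap\mathcal B$. It is a limit of diagonalisable tensors in $\mathcal B$. Their
components are bounded by~(\ref{eq:twosided}), so they converge along a subsequence, and $T'$ is
a sum of $n$ cubes. If the $n$ limit forms were dependent, they would vanish at a common vector
$v\neq0$, and we would have $T'(v,\cdot,\cdot)=0$. This is impossible by
Lemma~\ref{lem:slices}(i), since $\eps$ is small. So $T'$ is diagonalisable and
satisfies~(\ref{eq:twosided}).

By~(\ref{eq:close}), $\mathcal B$ contains the closed ball of radius $\eps/2$ around $T_d$. We
take $T=T_d/\|T_d\|$. As $1/2\leq\|T_d\|\lesssim1$, this normalization changes all bounds by
polynomial factors only.
\end{proof}

\begin{corollary}\label{cor:approx}
Let $T$ be as in Theorem~\ref{th:main}, and let $A$ be any symmetric tensor with
$\|A-T\|\leq\delta n^{-C}/2$. The infimum of $\|A-\sum_{i=1}^nv_i^{\otimes3}\|$ over
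$v_1,\ldots,v_n\in\C^n$ is attained, and every minimizer has $\|v_i\|\geq\delta^{-2^{cn}}$ for
all $i$.
\end{corollary}

\begin{proof}
The infimum is the distance from $A$ to the closed set $X_n$. Every nearest point is within
$\delta n^{-C}$ of $T$, so Theorem~\ref{th:main} applies to it. In any expression of a
diagonalisable tensor as a sum of $n$ cubes the forms are independent, so they are its
components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:precision}]
Take $\delta=1/8$ in the proof of Theorem~\ref{th:main}. By~(\ref{eq:close}), the tensors $T_d$
and $T_{-d}$ are at distance $\gtrsim1$ from $\Sigma_n$, and at distance $\lesssim2^{-W/4}$ from
each other. Since $W$ is odd, Lemma~\ref{lem:curve} shows that their components are opposite up
to a relative error $\lesssim2^{-W/4}$.

To get an entrywise relative bound, we choose coordinates in which no entry of $T_d$ is very
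small. Fix an orthonormal basis and let $H=I+B/(2n)$, where $B$ is uniform in
$[-1,1]^{n\times n}$. Each entry of $T_d\circ H$ is a cubic polynomial $f$ in the entries of $B$.
By symmetry of $T_d$, some monomial of degree 3 in $f$ has a coefficient of modulus at least
$(2n)^{-3}\max_{i,j,l}|(T_d)_{ijl}|\gtrsim1$. The matching product of Legendre polynomials is
orthogonal to all other monomials of degree at most 3, so $\|f\|_{L^2}\gtrsim1$.

The Carbery--Wright inequality \cite{CW01} states that a nonzero real polynomial $f$ of degree at
most 3 satisfies $\Pr[\,|f|\leq\theta\|f\|_{L^2}]=O(\theta^{1/3})$ on a cube of any dimension. We
apply it with $\theta=n^{-10}$ to the real or the imaginary part of each entry, whichever has the
larger norm. By the union bound, there is an $H$ for which all entries of $T_d\circ H$ have modulus
$\gtrsim1$. Let $T$ and $T'$ be $T_d\circ H$ and $T_{-d}\circ H$, both divided by
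$\|T_d\circ H\|$. The operator norms of $H$ and $H^{-1}$ are at most 2, so the first part of the
theorem follows.

With at most $2^{cn}$ bits of precision, the adversary can store both inputs as $T'$. The output
of the algorithm then has the same distribution on the two inputs. However, no vector approximates
both a component $u_\gamma$ of $T$ and a component $u'_{\gamma'}$ of $T'$ with relative error
$n^{-C}$, if $C$ is large enough. For $\gamma\neq\gamma'$ this follows from
Theorem~\ref{th:embed}(c). For $\gamma=\gamma'$ it follows from $|\omega+\omega'|\geq1$, which
holds for any two cube roots of unity. So the two success probabilities add up to at most 1.
\end{proof}

\appendix
\section{Appendix: Technical lemma for Section~\ref{sec:embed}}\label{app:N}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Let $q$ be a large power of two. Consider the graph on the odd residues in which $i$ and $i'$ are
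adjacent when $i+i'\in-P$. Its degree is at most 6. It has no loops, because $2i\equiv2\pmod4$
and the elements of $P$ are multiples of 4. Property (N1) says exactly that $N$ is a maximal
independent set. Property (N2) is preserved when $N$ grows, so it is enough to find an independent
set that satisfies (N2).

Mark each odd residue independently with probability $1/2$. The marked residues with no marked
neighbour form an independent set $N_0$. Fix $s_0,s_1,s_2$ as in (N2), and for odd $m$ let
$B_m=\{m,m+s_1,m+s_2,s_0-m\}$. By hypothesis, $s_0-m$ is not adjacent to any of the other three
elements. Two of those three are adjacent for at most 36 values of $m$. For every other $m$ the set
$B_m$ is independent.

For such an $m$, the event $B_m\subseteq N_0$ prescribes the marks of at most 28 residues, so it
has probability at least $2^{-28}$. Each of these residues has the form $\pm m+\mathrm{const}$.
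Hence each event shares a residue with at most $28^2$ others, and we can select $\Omega(q)$ events
that involve disjoint sets of residues. The probability that none of them occurs is
$e^{-\Omega(q)}$. There are at most $q^3$ triples $(s_0,s_1,s_2)$, so $N_0$ satisfies (N2) with
positive probability when $q$ is large.
\end{proof}

\end{document}
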